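# On density estimation under unknown changes of variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a group of invertible measurable transformations of $\mathbb R^d$ that preserve null sets, and assume that $G$ contains all changes of location and scale. A sample is drawn from the law of $g(X)$, where $X$ has a given density and $g\in G$ is unknown. We prove a zero–one law for the minimax $L_1$ risk of estimating the density of $g(X)$. The risk tends to $0$ if $G$ consists of rational maps of bounded degree. For every other such group and every sample size, it equals $2$, the worst value possible for estimates that are densities. The maps and the density need not be continuous, and the estimates need not be invariant. If $G$ also contains the rotations, the first case occurs exactly when all its maps are projective or all are Möbius.

*MSC:* Primary 62G07; secondary 62C20, 22F50

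*Keywords:* Density estimation; Minimax risk; Hilbert kernel estimate; Invariance; Transformation group; Zero–one law

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, and let $V_d$ be the volume of the unit ball. Devroye and Krzyżak (1999) proved that the Hilbert estimate

$$\frac1{V_d\,n\log n}\sum_{i=1}^n\frac1{|x-X_i|^d}\tag{1}$$

tends to $f(x)$ in probability at almost all $x$. It has no bandwidth, and it follows the data through every change of location and scale $x\mapsto a+rx$, $r>0$. Its user need not know the units of measurement. We ask which other changes of variable an estimate can withstand.

A *transformation* is a Borel bijection $g$ between two subsets of $\mathbb R^d$ of full measure such that $g$ and $g^{-1}$ preserve null sets. Maps that agree almost everywhere are identified. If $X$ has density $f$, then $g(X)$ has a density, denoted by $gf$. For a group $G$ of transformations, put $Gf=\{gf:g\in G\}$. We say that $G$ has *bounded degree* if there is a $D$ such that every $g\in G$ has the form $(p_1/q,\dots,p_d/q)$, with polynomials of degree at most $D$.

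The minimax risk of a class $\mathcal F$ of densities is

$$R_n(\mathcal F)=\inf_{f_n}\sup_{f\in\mathcal F}\mathbf E\int|f_n-f|,$$

where the infimum is over all estimates that are themselves densities. Thus $R_n\le2$.

**Theorem 1.** *Let $G$ be a group of transformations containing all changes of location and scale, and let $f$ be any density. If $G$ has bounded degree, then $R_n(Gf)\to0$. Otherwise $R_n(Gf)=2$ for every $n$.*

On the line, bounded degree means that all maps are fractional linear. So if we start from the normal density and allow compositions of location, scale, $\sinh$ and $\sinh^{-1}$, no sample size gives any guarantee. The same holds with $\sinh$ replaced by any transformation that is not fractional linear. In the plane, the maps $(x,y)\mapsto(a+rx,\ ry+p(x))$ with $\deg p\le2$ give a risk tending to zero. Adding the exchange of the two coordinates raises it to $2$.

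*Connection with invariant estimates.* Estimates that commute with a group were studied by Wertz (1979); see also Devroye and Györfi (1985). In regression, Biau et al. (2012) obtained affine invariance and suggested looking for invariance under large classes of nonlinear maps. An estimate that is a density and commutes with $G$ has constant risk on $Gf$, and this risk is below $2$ when $f>0$. Theorem 1 therefore excludes such estimates unless $G$ has bounded degree. It shows, moreover, that giving up invariance does not help.

*Relation with minimax lower bounds.* Lower bounds are usually obtained by placing a family of perturbed densities inside the class (Devroye and Lugosi, 2001). Here we are given no explicit family. Size alone is not enough either, because a small part of the mass may sit where it encodes the rest of the distribution, as in Ben-David et al. (2023). We overcome this by rescaling a nearly least favorable prior.

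*Relation with transformation groups.* For regular maps, it is known that affine maps and one nonlinearity can generate very rich families (Cheng et al., 2023). Maximality questions for the projective and Möbius groups appear in Kwakkel and Tal (2013) and Kaplan and Simon (2016). Our maps are only measurable, and their smoothness must be deduced from a bound on the risk. This resembles Hilbert's fifth problem, from which we borrow a doubling argument (Montgomery and Zippin, 1955).

## 2. The symmetries of a class of densities

The second half of Theorem 1 follows by taking $\mathcal F=Gf$ in our main result.

**Theorem 2.** *Let $G$ be a group of transformations containing all changes of location and scale. Let $\mathcal F$ be a nonempty class of densities with $g\mathcal F=\mathcal F$ for all $g\in G$. If $R_n(\mathcal F)<2$ for some $n$, then $G$ has bounded degree.*

The hypotheses of Theorem 2 are in force in Sections 3–6. We first show that members of $G$ cannot create fine oscillations. Random compositions of a rough map would create them, so the one-parameter subgroups of $G$ must have velocity fields. These fields turn out to be polynomials, and each $g\in G$ is recovered from them by solving a linear system.

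We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L_2(\mathbb R^d)$. The ball with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. A *test function* is smooth with compact support. Constants $C$ may change from line to line.

The Jacobian $J_g$ is defined by $\int(\zeta\circ g)J_g=\int\zeta$ for all $\zeta\ge0$. Define unitary operators by

$$U_g\zeta=(\zeta\circ g^{-1})\sqrt{J_{g^{-1}}},\qquad U_g^*\zeta=(\zeta\circ g)\sqrt{J_g}.$$

Then $U_{gh}=U_gU_h$ and $U_g\sqrt f=\sqrt{gf}$. The letter $s$ always denotes the map $s(x)=a+rx$. Bounded functions are identified with multiplication operators. Recall that the contractions of $L_2$ form a compact metrizable set under weak operator convergence.

## 3. A basic lemma

**Lemma 1.** *If $g_k\in G$ and $U_{g_k}\to W$ weakly, then $W^*W=1_A$ for some set $A$. In particular, $W=0$ on $L_2(A^c)$, and $U_{g_k}\zeta\to W\zeta$ in norm for $\zeta\in L_2(A)$.*

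**Proof.** For an integer $K$, let

$$E_k=\{x:\ |g_kx|\le K,\ 1/K\le J_{g_k}(x)\le K\}.$$

Along a subsequence, $1_{E_k}$ has a weak-star limit $q_K$ for every $K$. Put $A=\bigcup_K\{q_K>0\}$.

Let $\zeta,\zeta'\ge0$ be bounded with bounded supports. Assume that $\zeta=0$ on $A$ and that $\zeta'=0$ off $B_K$. In

$$\langle U_{g_k}\zeta,\zeta'\rangle=\int\zeta\,(\zeta'\circ g_k)\sqrt{J_{g_k}},$$

the integral over $E_k$ tends to zero. Elsewhere on the support of the integrand, $\sqrt{J_{g_k}}\le K^{-1/2}(1+J_{g_k})$, so the rest is $O(K^{-1/2})$. Hence $W=0$ on $L_2(A^c)$.

Now fix $K$ and write $q=q_K$. Let $\kappa>0$, let $Q\subseteq\{q\ge\kappa\}$ have finite positive measure, and put $h=1_Q/\|1_Q\|$. As $K,\kappa,Q$ vary, these functions span a dense subspace of $L_2(A)$. It suffices to prove $\|Wh\|=1$, since this forces $U_{g_k}h\to Wh$ in norm.

*Priors.* Let $\mathcal B$ be the space of $L_2$-valued functions $M$ of $y=(y_1,\dots,y_n)$ with finite norm $\|M\|_{\mathcal B}=\int\|M(y)\|\,dy$. The group acts isometrically on $\mathcal B$ by

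$$(gM)(gy_1,\dots,gy_n)\prod_iJ_g(y_i)=U_gM(y).$$

Put $M_f(y)=f(y_1)\cdots f(y_n)\sqrt f$. As $gM_f=M_{gf}$, the convex hull $\mathcal C$ of $\{M_f:f\in\mathcal F\}$ is invariant under $G$. For any estimate,

$$\int\big\langle M_f(y),\sqrt{f_n(\cdot\,;y)}\big\rangle\,dy=\mathbf E\int\sqrt{f_nf}\ \ge\ 1-\frac12\mathbf E\int|f_n-f|.$$

Since $R_n(\mathcal F)<2$, it follows that $\alpha=\inf_{M\in\mathcal C}\|M\|_{\mathcal B}>0$.

Take $M=\sum_l\lambda_lM_{f_l}\in\mathcal C$. Let $b_{kl}=g_k(f_l1_{E_k})$ be the image of the subdensity $f_l1_{E_k}$, and define

$$N_k(y)=\sum_l\lambda_l\,b_{kl}(y_1)\cdots b_{kl}(y_n)\,(U_{g_k}-W)\sqrt{f_l}.$$

The $b_{kl}$ vanish off $B_K$. They are uniformly integrable, because $J_{g_k}\ge1/K$ on $E_k$. For every bounded $L_2$-valued $\tau$, the numbers $\langle(U_{g_k}-W)\sqrt{f_l},\tau(y)\rangle$ tend to zero boundedly. Thus $N_k\to0$ weakly in $\mathcal B$, and by Mazur's lemma, convex combinations of its tails tend to zero in norm. Also,

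$$\|g_kM-N_k\|_{\mathcal B}=\|M\|_{\mathcal B}-\int_{E_k^n}\big(\|M(y)\|-\|WM(y)\|\big)\,dy.$$

Convex combinations of the $g_kM$ have norm at least $\alpha$, so the limit of this expression is at least $\alpha$. Apply this with $sM$ in place of $M$, and change variables. For all $a$ and $r$,

$$\int\prod_iq(a+ry_i)\,\big(\|M(y)\|-\|WU_sM(y)\|\big)\,dy\le\|M\|_{\mathcal B}-\alpha.\tag{2}$$

*Shrinking the prior.* Since $W$ preserves positivity, every square integrable family $F_a\in L_2$ satisfies

$$\Big(\int(WF_a)^2\,da\Big)^{1/2}\le W\Big[\Big(\int F_a^2\,da\Big)^{1/2}\Big].$$

Indeed, apply $W$ to $\int e(a)F_a\,da\le(\int F_a^2\,da)^{1/2}$, and take the supremum over a countable dense set of unit vectors $e$. With $F_a=h\,U_s\zeta$, we obtain $\int\|W(hU_s\zeta)\|^2da\le\|Wh\|^2\|\zeta\|^2$. Moreover,

$$\int\|(h-h(a))U_s\zeta\|^2\,da=\int\zeta(u)^2\,\|h(\cdot+ru)-h\|^2\,du\to0\qquad(r\to0).$$

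So the average of $\|WU_s\zeta\|$ over $a\in Q$ has upper limit at most $\|Wh\|\,\|\zeta\|$.

Average (2) over $a\in Q$ and let $r\to0$. For fixed $y$, $\prod_iq(a+ry_i)\to q(a)^n$ in $L_1(Q)$. Fatou's lemma gives

$$\kappa^n(1-\|Wh\|)\,\|M\|_{\mathcal B}\le\|M\|_{\mathcal B}-\alpha.$$

Letting $\|M\|_{\mathcal B}\to\alpha>0$ shows that $\|Wh\|=1$. □

We will use the following consequence.

**Lemma 2.** *Let $g_k\in G$, let $E_k$ be measurable sets, and let $\eta\in L_2$. Assume that $U_{g_k}\to W$ and $U_{g_k}1_{E_k}\to\widetilde W$ weakly. If $\|\widetilde W\eta-\eta\|\le\varepsilon$ and $\|\widetilde W^*\eta-\eta\|\le\varepsilon$, then $\lim\|U_{g_k}\eta-\eta\|^2\le13\varepsilon^2$.*

**Proof.** We may assume that $1_{E_k}$ has a weak-star limit $q$. Let $A$ and $A'$ be the sets that Lemma 1 gives for $g_k$ and $g_k^{-1}$. Then $1_{E_k}U_{g_k}^*\zeta\to qW^*\zeta$ weakly. For $\zeta\in L_2(A')$ this follows from norm convergence. For $\zeta\ge0$ in $L_2(A'^c)$, it follows from $0\le1_{E_k}U_{g_k}^*\zeta\le U_{g_k}^*\zeta$, as the last term tends weakly to zero.

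Hence $\widetilde W=Wq$ and $\widetilde W^*\widetilde W=q^21_A$, so that $\|(1-q^21_A)\eta\|\le2\varepsilon$. This bounds both $\|1_{A^c}\eta\|$ and $\|W\eta-\widetilde W\eta\|=\|1_A(1-q)\eta\|$ by $2\varepsilon$. The limit in question equals $\|W\eta-\eta\|^2+\|1_{A^c}\eta\|^2\le9\varepsilon^2+4\varepsilon^2$. □

## 4. Random compositions

For a ball $B$, let $\Lambda(B)$ be the set of functions with Lipschitz constant at most $1$ that vanish off $B$. We measure the distance from $g$ to the identity in a strong and a weak sense:

$$\sigma_g(B)=\sup_{\psi\in\Lambda(B)}\|U_g\psi-\psi\|,\qquad\beta_g(B)=\sup_{\psi,\psi'\in\Lambda(B)}|\langle U_g\psi-\psi,\psi'\rangle|.$$

Neither changes when $g$ is inverted. Unitarity and the identity $U^2-I=2(U-I)+(U-I)^2$ give

$$\sigma_g(B)^2\le2\beta_g(B),\qquad2\beta_g(B)\le\beta_{g^2}(B)+\sigma_g(B)^2.\tag{3}$$

On $G$, the weak distance controls the strong one linearly.

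**Lemma 3.** *There is a constant $C$ such that for all $g\in G$, $\rho\ge1$ and $0<\delta\le1$,*

$$\sigma_g(B_\rho)\le C(\rho/\delta)^{2d+2}\,\beta_g(B_{\rho+\delta}).$$

**Proof.** It suffices to show that for every $\theta>0$ there is a $C_\theta$ with

$$\sigma_g(B_1)\le\theta\,\sigma_g(B_{30})+C_\theta\,\beta_g(B_{30}),\qquad g\in G.\tag{4}$$

The reduction is a standard absorption argument (Simon, 1997). With $\nu=1+d/2$, conjugation by changes of location and scale turns (4) into

$$r^\nu\sigma_g(B(x,r))\le\theta r^\nu\sigma_g(B(x,30r))+C_\theta\beta_g(B(x,30r)).$$

Let $\Sigma<\infty$ be the supremum of the left side over $B(x,60r)\subseteq B_{\rho+\delta}$. By a partition of unity, $\sigma_g(B(x,30r))\le C_0\sup\sigma_g(B(y,r/2))$, where $y$ ranges over $B(x,30r)$ and $C_0$ depends only on $d$. Thus $\Sigma\le\theta C_02^\nu\Sigma+C_\theta\beta_g(B_{\rho+\delta})$, and a small $\theta$ gives $\Sigma\le C\beta_g(B_{\rho+\delta})$. Finally, take $r=\delta/60$ and split $\psi\in\Lambda(B_\rho)$ into $O((\rho/r)^d)$ pieces supported in balls of radius $r$, with Lipschitz constants $O(\rho/r)$. This yields the lemma.

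Suppose that (4) fails for some $\theta$. Then there is a sequence $g=g_k$ along which, with $\sigma=\sigma_g(B_{30})>0$,

$$\sigma_g(B_1)\ge\theta\sigma,\qquad\beta_g(B_{30})=o(\sigma).$$

By (3), $\sigma\to0$.

Fix a test function $\eta\ge0$ supported in $B_1$ with $\|\eta\|=1$. Let $s$ be random, where $(a,r)$ has a smooth density with compact support in $\{|a|<9,\ 1/2<r<3\}$ that is positive on $S=\{|a|\le8,\ 1\le r\le2\}$. Independently, let $\epsilon$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Define

$$Z=U_sU_g^\epsilon U_s^*,\qquad P=\mathbf EZ,\qquad Y=1_{B_1}(Z\eta-\eta),\qquad\Delta=U_g-I.$$

Then

$$I-P=\tfrac14\,\mathbf E\,U_s\Delta^*\Delta U_s^*.\tag{5}$$

In particular, $P$ is self-adjoint with spectrum in $[0,1]$, and $\langle(I-P)\eta,\eta\rangle\le C\sigma^2$. We will prove three facts, with constants that do not depend on $k$:

(A) $\|\mathbf EY\|\le C\sigma^2$;

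(B) $\sup_{\|\zeta\|\le1}\mathbf E\langle Y,\zeta\rangle^2=o(\sigma^2)$;

(C) for some $\varepsilon_0>0$, $\langle(I-P)\zeta,\zeta\rangle\ge\sigma_g(B_1)^2/C$ whenever $\|\zeta-\eta\|\le\varepsilon_0$.

Assume these for now. Fix a small $t>0$, put $m=\lfloor t/\sigma^2\rfloor$, and take independent copies $(Z_j,Y_j)$ of $(Z,Y)$. With $\widetilde Z_j=1_{B_1}Z_j1_{B_1}$, let

$$\Pi=Z_1\cdots Z_{2m},\qquad\widetilde\Pi=\widetilde Z_1\cdots\widetilde Z_{2m}.$$

Here $\Pi$ is the operator of a random member of $G$, and $\widetilde\Pi=\Pi1_E$ for a random set $E$.

By the spectral theorem, $\|P^j\eta-\eta\|^2\le j\langle(I-P)\eta,\eta\rangle\le Ct$ for $j\le m$. So (C) applies to $P^j\eta$ when $t$ is small. Since $I-P^2\ge I-P$, we have for large $k$

$$\mathbf E\|\Pi\eta-\eta\|^2=2(1-\|P^m\eta\|^2)\ge2\sum_{j<m}\langle(I-P)P^j\eta,P^j\eta\rangle\ge2ct,$$

where $c>0$ does not depend on $t$ or $k$. As $\|\Pi\eta-\eta\|^2\le4$, the event $\|\Pi\eta-\eta\|^2\ge ct$ has probability at least $ct/4$.

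On the other hand,

$$\widetilde\Pi\eta-\eta=\sum_j\widetilde Z_1\cdots\widetilde Z_{j-1}\mathbf EY+\sum_j\widetilde Z_1\cdots\widetilde Z_{j-1}(Y_j-\mathbf EY).$$

By (A), the first sum has norm at most $Ct$. The inner product of the second with a fixed vector is a sum of martingale differences. By (B), its variance is $2m\,o(\sigma^2)\to0$. The same argument applies to $\widetilde\Pi^*$, which has the same law as $\widetilde\Pi$.

Using a countable dense set of vectors, we can therefore select realizations along a subsequence for which $\|\Pi\eta-\eta\|^2\ge ct$, while $\Pi\to W$ and $\widetilde\Pi\to\widetilde W$ weakly, with

$$\|\widetilde W\eta-\eta\|\le Ct,\qquad\|\widetilde W^*\eta-\eta\|\le Ct.$$

Lemma 2 gives $ct\le13C^2t^2$, which is false for small $t$. It remains to prove the three facts.

*Proof of part A.* We may test against $\zeta$ supported in $B_1$ with $\|\zeta\|\le1$. Both $U_s^*\eta$ and $U_s^*\zeta$ vanish off $B_{20}$. Expand $U_s^*\eta$ in a Fourier series on a large cube, and multiply by a cutoff. This gives

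$$U_s^*\eta=\sum_l\gamma_l(s)\eta_l,\qquad\eta_l\in\Lambda(B_{30}),\qquad\sum_l\|\gamma_l\|_{C^1}<\infty,\tag{6}$$

the norms being taken over the range of $(a,r)$. By (5),

$$\langle\mathbf EY,\zeta\rangle=-\frac14\sum_l\big\langle\Delta\eta_l,\ \Delta\,\mathbf E[\gamma_l(s)U_s^*\zeta]\big\rangle.$$

If $\phi$ is the density of $(a,r)$, then

$$\mathbf E[\gamma_l(s)U_s^*\zeta](x)=\iint(\phi\gamma_l)(b-rx,r)\,r^{d/2}\zeta(b)\,db\,dr.$$

This function vanishes off $B_{20}$ and has Lipschitz constant at most $C\|\gamma_l\|_{C^1}$. Part A follows.

*Proof of part B.* Again take $\zeta$ supported in $B_1$. Given $\epsilon=\pm1$, (6) shows that

$$\langle Y,\zeta\rangle=\sigma\sum_l\gamma_l(s)\langle U_s\psi_l,\zeta\rangle,\qquad\psi_l=\sigma^{-1}1_{B_{30}}(U_g^\epsilon-I)\eta_l.$$

Here $\|\psi_l\|\le1$, and $\psi_l\to0$ weakly as $k\to\infty$, because $\beta_g(B_{30})=o(\sigma)$. By Minkowski's inequality and dominated convergence, it is enough to treat one $\psi=\psi_l$. Plancherel's theorem in the variable $a$ gives

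$$\sup_{\|\zeta\|\le1}\mathbf E\langle U_s\psi,\zeta\rangle^2\le C\sup_\omega\int_{1/2}^3|\hat\psi(r\omega)|^2\,dr.$$

On bounded sets, $\hat\psi\to0$ uniformly. On a line through the origin, $\hat\psi$ is the Fourier transform of a one-dimensional marginal of $\psi$, whose $L_2$ norm is at most $C$. So the last integral is also at most $C/|\omega|$. Part B follows.

*Proof of part C.* For $x,y\in\mathbb R^d$ and $\lambda>0$, let

$$e(x,y,\lambda)^2=\iint_S\big(\lambda\zeta(a+ry)-\zeta(a+rx)\big)^2\,da\,dr.$$

By (5) and $\Delta^*\Delta=\Delta\Delta^*$, we have $\int e(x,gx,\sqrt{J_g(x)})^2dx\le C\langle(I-P)\zeta,\zeta\rangle$. So it suffices to prove that

$$|\lambda\psi(y)-\psi(x)|\le C\,e(x,y,\lambda),\qquad\psi\in\Lambda(B_1).\tag{7}$$

This is trivial if $x,y\notin B_1$. Replacing $(x,y,\lambda)$ by $(y,x,1/\lambda)$ divides both sides by $\lambda$, so we may assume that $x\in B_1$. Put $w=y-x$. The function

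$$F(b,r)=\lambda\zeta(b+rw)-\zeta(b)$$

has norm at most $e=e(x,y,\lambda)$ in $L_2(B_6\times[1,2])$.

Let $\pi$ be a smooth density with compact support in $(1,2)$. Write $w=|w|u$ with $|u|=1$, and put $\varphi(b,r)=\pi(r)\,\partial_u\eta(b)$. The operator $\partial_r-w\cdot\nabla_b$ annihilates $\zeta(b+rw)$ in the sense of distributions. Hence

$$\iint F\,(\partial_r-w\cdot\nabla_b)\varphi=|w|\int\zeta\,\partial_u^2\eta.$$

For small $\varepsilon_0$, the last integral is close to $-\|\partial_u\eta\|^2$, which is bounded away from zero. So $|w|\le C(1+|w|)e$, and $\min(|w|,2)\le Ce$. This proves (7) when $y\notin B_1$.

If $y\in B_1$, then $|w|\le2$. Let $\chi$ be a test function supported in $B_6$ and equal to $1$ on $B_5$. Integrating $F$ against $\pi(r)\chi(b)$ gives

$$|\lambda\mu(w)-\mu(0)|\le Ce,\qquad\mu(w)=\iint\pi(r)\zeta(b)\chi(b-rw)\,db\,dr.$$

The function $\mu$ has Lipschitz constant at most $C$, and for small $\varepsilon_0$ it exceeds $\frac12\int\eta$ on $B_2$. Thus $|\lambda-1|\le Ce+C|w|\le Ce$. This proves (7), and with it the lemma. □

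## 5. Flows and their velocity fields

A *flow* is a one-parameter subgroup $c_t$ of $G$ such that $U_{c_t}$ is strongly continuous. Translations $x+te_i$ and dilations $e^tx$ are flows, and so are their conjugates by members of $G$. For a vector field $v$, put

$$H_v\eta=v\cdot\nabla\eta+\tfrac12(\operatorname{div}v)\eta.$$

**Lemma 4.** *For every flow, $(c_t(x)-x)/t$ converges locally in measure, as $t\to0$, to a field $v$. Both $v$ and $\operatorname{div}v$ are locally square integrable, and $(U_{c_t}^*\eta-\eta)/t\to H_v\eta$ in $L_2$ for every test function $\eta$.*

**Proof.** Fix $\rho\ge1$. For $m\ge1$, put

$$\rho_m=\rho+\sum_{j\ge m}j^{-2},\qquad a_m=2^m\sup_{|t|\le\delta2^{-m}}\beta_{c_t}(B_{\rho_m}).$$

By (3) and Lemma 3,

$$a_{m+1}\le a_m\big(1+Cm^{8d+8}2^{-m}a_m\big),$$

where $C$ does not depend on $\delta$. Since $\Lambda(B_{\rho_1})$ is compact in $L_2$, $a_1\to0$ as $\delta\to0$. Choose $\delta$ so that $a_1\prod_m(1+Cm^{8d+8}2^{-m})\le1$. Then $a_m\le1$ for all $m$, by induction. So $\beta_{c_t}(B)=O(|t|)$ for every ball $B$, and Lemma 3 gives

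$$\sigma_{c_t}(B)=O(|t|).\tag{8}$$

By the spectral theorem, every test function therefore lies in the domain of the generator of $U_{c_t}^*$. That is, its difference quotients converge in $L_2$.

Apply this to $\chi$ and $x_l\chi$, where $\chi$ is a test function equal to $1$ near a given closed ball. On that ball, we see first that $c_t(x)\to x$ in measure. We then see that $(\sqrt{J_{c_t}}-1)/t$ and $(c_t(x)-x)/t$ converge in measure to square integrable limits, say $\vartheta/2$ and $v$. So the generator sends each test function $\eta$ to $v\cdot\nabla\eta+\vartheta\eta/2$. It is skew-symmetric, which means that $\vartheta=\operatorname{div}v$ in the sense of distributions. □

Let $\mathcal V$ be the closed linear span of the fields of all flows, under local $L_2$ convergence of $v$ and $\operatorname{div}v$. Conjugation shows that $\mathcal V$ is invariant under $v(x)\mapsto v(a+rx)$.

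**Lemma 5.** *The members of $\mathcal V$ are polynomial fields of bounded degree.*

**Proof.** By invariance and closedness, $\mathcal V$ contains the convolutions of its members with test functions. It also contains the derivatives of its smooth members, and their homogeneous Taylor terms at any point. Let $\mathcal V_k$ be the space of homogeneous polynomial fields of degree $k$ in $\mathcal V$. If $\mathcal V_k=0$ for some $k$, then all smooth members, and hence all members, are polynomials of degree less than $k$. Assume therefore that $\mathcal V_k\ne0$ for all $k$.

*Plane waves.* This step is a classical argument for systems with constant coefficients (see Smith, 1970). Let $\mathcal M_k$ consist of the rows $m=(m_1,\dots,m_d)$ of real homogeneous polynomials of degree $k$ with $m(\partial)\cdot v=0$ for all $v\in\mathcal V_k$. By duality, these equations characterize $\mathcal V_k$. Since $\partial_j\mathcal V_{k+1}\subseteq\mathcal V_k$, the sum $\mathcal M=\bigoplus_k\mathcal M_k$ is a module over the polynomials.

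Suppose that the vectors $m(\xi)$, $m\in\mathcal M$, span $\mathbb C^d$ for every $\xi\in\mathbb C^d\setminus\{0\}$. Then the determinants of $d$ homogeneous rows from $\mathcal M$ have no common zero other than $0$. By the Nullstellensatz, their ideal contains all monomials of some degree $k$. By Cramer's rule, $\mathcal M_k$ contains every row of degree $k$, so $\mathcal V_k=0$, a contradiction.

Hence there are nonzero $\xi,b\in\mathbb C^d$ with $m(\xi)\cdot b=0$ for all $m\in\mathcal M$, where the dot is bilinear. Then $(\xi\cdot x)^kb\in\mathcal V_k+i\mathcal V_k$ for all $k$. So

$$\operatorname{Re}\big(p(\xi\cdot x)\,b\big)\in\mathcal V\quad\text{for every complex polynomial }p.\tag{9}$$

After multiplying $\xi$ and $b$ by scalars, we may assume that $\ell(x)=\operatorname{Re}(\xi\cdot x)$ and $z=\operatorname{Re}b$ are nonzero, with $\ell(z)\in\{0,1\}$.

*Moving slabs.* Fix an integer $k$. For $0\le u\le1$, define $T_ux=x+u\lambda_jz$ on the slab $j/k<\ell(x)<(j+1)/k$. Here $\lambda_j=(-1)^j$ if $\ell(z)=0$, and $\lambda_j=j/k$ if $\ell(z)=1$. The map $T_u$ is injective and preserves measure. It defines an isometry $U_{T_u}\eta=\eta\circ T_u^{-1}$, extended by zero off the range. We claim that $U_{T_1}$ is a strong limit of operators $U_g$, $g\in G$.

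Take finitely many test functions $\eta$ supported in the union of the open slabs; such functions are dense in $L_2$. Put $\eta_u=U_{T_u}\eta$. Divide $[0,1]$ into intervals so short that, during each of them, $x\mapsto\xi\cdot x$ sends the moving pieces of the supports into finitely many disjoint closed rectangles, one for each slab involved. Consider one such interval $[u_0,u_1]$.

By Runge's theorem, there are polynomials $p$ with $p$ arbitrarily close to $\lambda_j$, and $p'$ arbitrarily close to $0$, on the $j$th rectangle. By (9), for any $\varepsilon>0$ there is thus a finite linear combination $v$ of fields of flows with

$$\|\partial_u\eta_u+H_v\eta_u\|\le\varepsilon,\qquad u_0\le u\le u_1.$$

Let $g_t\in G$ be the composition of these flows, each run for $t$ times its coefficient. By Lemma 4, $U_{g_t}\eta_u=\eta_u-tH_v\eta_u+o(t)$. This is uniform in $u$, by (8) and the compactness of $\{\eta_u\}$ in the Lipschitz norm. Hence $\|U_{g_t}\eta_u-\eta_{u+t}\|\le t\varepsilon+o(t)$. With $t=(u_1-u_0)/N$ and $N$ large, $\|U_{g_t}^N\eta_{u_0}-\eta_{u_1}\|\le2\varepsilon$. Composing over the intervals proves the claim.

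Now let $k\to\infty$. If $\ell(z)=0$, then $U_{T_1}$ converges weakly to the operator

$$W\eta=\tfrac12\big(\eta(\cdot-z)+\eta(\cdot+z)\big).$$

If $\ell(z)=1$, it converges weakly to $W=2^{-1/2}U_T$, where $Tx=x+\ell(x)z$. In both cases $W$ is a weak limit of operators $U_g$, $g\in G$, and $W^*W$ is not a projection. This contradicts Lemma 1. □

## 6. Proof of Theorem 2

Let $g\in G$ have coordinates $g_1,\dots,g_d$. Let $v_1,\dots,v_d$ be the fields of the flows $g^{-1}(gx+te_i)$, and let $v_0$ be the field of $g^{-1}(e^tgx)$. By Lemma 5, they are polynomials whose degrees are bounded by a number $k$ that does not depend on $g$.

For a test function $\eta$, Lemma 4 shows that $\zeta=U_g\eta$ has square integrable first derivatives, and that

$$\partial_i\zeta=U_gH_{v_i}\eta,\qquad\sum_iy_i\partial_i\zeta+\frac d2\zeta=U_gH_{v_0}\eta.\tag{10}$$

Transporting this identity back by $g$, we find $H_{v_0}\eta=\sum_ig_iH_{v_i}\eta+(d/2)\eta$. Take $\eta=\chi$ and $\eta=x_l\chi$, with $\chi=1$ on a large ball $B$, and subtract $x_l$ times the first equation from the second. We obtain

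$$v_0(x)=V(x)g(x)\quad\text{almost everywhere},\tag{11}$$

where $V$ is the matrix with columns $v_1,\dots,v_d$.

It remains to check that $\det V$ is not the zero polynomial. On the set $g(B)$, the $l$th coordinate of $g^{-1}$ equals $U_g(x_l\chi)/U_g\chi$, and the denominator is positive. A function with square integrable first derivatives agrees, together with its gradient, with a $C^1$ function outside a set of arbitrarily small measure (Evans and Gariepy, 1992, Section 6.6). So on a set of positive measure, $g^{-1}$ coincides with a $C^1$ map. By (10) and the quotient rule, the Jacobian matrix of that map is $V\circ g^{-1}$ on this set. If $\det V\equiv0$, Sard's theorem shows that the image of the set is null. This is impossible for a transformation.

Cramer's rule and (11) now express $g$ as a rational map of degree at most $dk$. □

## 7. Proof of Theorem 1

Only the first assertion remains. Assume that $G$ has bounded degree. Let $h$ be a density that is constant on each of $N\ge2$ disjoint cubes and zero elsewhere. For $g\in G$, $gh$ is $h\circ g^{-1}$ times the absolute Jacobian determinant of the rational map $g^{-1}$. We set it equal to zero where the denominator of $g^{-1}$ vanishes.

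Consider the sets $\{x:gh(x)>\tilde gh(x)\}$, $g,\tilde g\in G$. Membership is a Boolean combination of $O(N^2)$ polynomial equations and inequalities of bounded degree in $x$ and in the coefficients of $g^{-1}$ and $\tilde g^{-1}$. The number of coefficients is bounded. A class defined by $m$ such conditions of degree $\delta$ in $k$ real parameters has VC dimension at most $2k\log_2(8e\delta m)$ (Goldberg and Jerrum, 1995). So our class has VC dimension $O(\log N)$.

If the comparison sets of a model have VC dimension at most $K\ge1$, the minimum distance estimate of Yatracos (1985) has expected $L_1$ error at most three times the distance from the true density to the model, plus $C\sqrt{K/n}$ (Devroye and Lugosi, 2001, Chapters 4 and 6). Apply it to a countable dense subset of $Gh$. Since $\int|gf-gh|=\int|f-h|$, we obtain

$$R_n(Gf)\le3\int|f-h|+C\sqrt{\frac{\log N}n},\tag{12}$$

where $C$ depends only on $d$ and the degree bound. Histograms are dense in $L_1$, so $R_n(Gf)\to0$. □

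*Rate of convergence.* If $f$ is Hölder continuous with bounded support, the first term in (12) can be made $O(N^{-\gamma})$ for some $\gamma>0$. For such $f$, the alternative in Theorem 1 is between $R_n(Gf)=O(\sqrt{\log n/n})$ and $R_n(Gf)\equiv2$.

## 8. Rotations

The Hilbert estimate also commutes with rotations. Once these are included, only two maximal groups are left. A *projective* map is a rational transformation of degree one. A *Möbius* map is a composition of similarities and the inversion $\iota(x)=x/|x|^2$.

**Theorem 3.** *Let $G$ be a group of transformations containing the rotations and all changes of location and scale, and let $f$ be any density. Then $R_n(Gf)\to0$ if all members of $G$ are projective, or if all are Möbius. Otherwise $R_n(Gf)=2$ for every $n$.*

**Proof.** Both groups have bounded degree. Conversely, assume that $R_n(Gf)<2$ for some $n$, so that Sections 3–6 apply. For $d=1$, a rational map with a rational inverse is fractional linear. Let $d\ge2$.

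As $g\in G$ is rational, conjugating a flow by $g$ replaces its field $v$ by $g^*v=(g')^{-1}(v\circ g)$. Thus $g^*\mathcal V=\mathcal V$.

Next, let $c_t$ be a flow with field $v$, and let $\varphi_t$ be the local solution of $\dot x=v(x)$. For a test function $\eta$ and small $t$, $U_{c_t}^*U_{\varphi_t}\eta$ has derivative zero. Hence $c_t=\varphi_t$ on $B_1$ for small $t$. Differentiating $c_t^*\mathcal V=\mathcal V$ shows that $\mathcal V=\bigoplus_k\mathcal V_k$ is a finite-dimensional Lie algebra.

The classification of such algebras is classical (see Kobayashi, 1972), and we include the short argument. The space $\mathcal V_1$ contains the scalar and the skew matrices. Rotations act irreducibly on the symmetric matrices of trace zero, so there are two cases.

*Case 1: $\mathcal V_1$ consists of the scalar plus skew matrices.* Then each $v\in\mathcal V$ has a derivative of this form at every point. For $d\ge3$, Liouville's theorem on conformal vector fields shows that $\mathcal V_k=0$ for $k\ge3$, and that the members of $\mathcal V_2$ have the form $|x|^2b-2(b\cdot x)x$. For $d=2$, the fields are polynomials in a complex variable $z$. A highest degree $k\ge3$ is impossible, because $[z^2\partial_z,z^k\partial_z]=(k-2)z^{k+1}\partial_z$. So the same conclusion holds.

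*Case 2: $\mathcal V_1$ contains all matrices.* Then $\mathcal V$ is invariant under linear maps of positive determinant. Suppose that $Q\in\mathcal V_k$, $k\ge2$, and that $Q(x)$ is not parallel to $x$ for some $x$. In suitable coordinates, $Q$ contains the monomial $x_1^k\partial_2$. No other monomial has the same weight under diagonal matrices, so this one belongs to $\mathcal V$. Hence so do $x_1^2\partial_2$ and $w=[x_1^2\partial_2,x_2\partial_1]=x_1^2\partial_1-2x_1x_2\partial_2$. But $[w,x_1^j\partial_2]=(j+2)x_1^{j+1}\partial_2$, which contradicts Lemma 5.

Thus $Q=q(x)x$ for a polynomial $q$. If $k\ge3$, the same applies to each $\partial_iQ=(\partial_iq)x+qe_i$, which forces $q=0$. So $\mathcal V_k=0$ for $k\ge3$, and the members of $\mathcal V_2$ have the form $(b\cdot x)x$.

Now take $g\in G$. After composing with translations, we may assume that $g$ is a local diffeomorphism at $0$ with $g(0)=0$. Let $E(x)=x$. Then $g^*E=E+Q$ with $Q\in\mathcal V_2$. Put $p(x)=\iota(\iota(x)-b)$ in Case 1, and $p(x)=x/(1+b\cdot x)$ in Case 2, where $b$ is the vector that defines $Q$. Direct calculation gives $p(0)=0$, $p'(0)=I$ and $p^*E=E+Q$.

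So $L=g\circ p^{-1}$ satisfies $L'(x)x=L(x)$ near $0$, and is therefore linear. In Case 2, $g=Lp$ is projective. In Case 1, for each skew matrix $A$, the linear part $L^{-1}AL$ of $g^*(Ax)$ lies in $\mathcal V_1$ and has trace zero, so it is skew. Then $LL^{\mathsf T}$ commutes with all skew matrices and is scalar. Thus $g$ is Möbius. □

Each group has a familiar invariant class. The Cauchy type $(1+|x|^2)^{-(d+1)/2}$ is preserved by projective maps (Knight and Meyer, 1976), and the type $(1+|x|^2)^{-d}$ by Möbius maps.

*A Hilbert estimate for the Möbius group.* The symmetry of (1) can be enlarged to one of these maximal groups without introducing a bandwidth. Define

$$f_n(x)=\frac1{V_d\,n(n-1)\log n}\sum_{i<j}\left(\frac{|X_i-X_j|}{|x-X_i|\,|x-X_j|}\right)^d.$$

Like (1), this estimate is not integrable. It commutes with every Möbius map $g$, because $|gu-gv|^{2d}=J_g(u)J_g(v)|u-v|^{2d}$.

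With $Y_i=\iota(X_i-x)$, the summand equals $|Y_i-Y_j|^d$. This differs from $|Y_i|^d+|Y_j|^d$ by at most

$$C\big(|Y_i|^{d-1/2}|Y_j|^{1/2}+|Y_i|^{1/2}|Y_j|^{d-1/2}\big).$$

For almost all $x$, this bound has a finite mean, since $|u|^{-p}$ is locally integrable for $p<d$. At such $x$, $f_n(x)$ differs from (1) by $O(1/\log n)$ in expectation. By the theorem of Devroye and Krzyżak (1999) quoted in the introduction, $f_n(x)\to f(x)$ in probability at almost all $x$, for every density $f$.
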